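# Minipatch Size Can Switch the Sample Complexity of MPGraph Between Polylogarithmic and Nearly Linear, for Penalties Above the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPGraph estimator of Yao, Wang and Allen learns a Gaussian graphical model on $M$ nodes by fitting the thresholded graphical Lasso to random minipatches, each containing a fraction $p$ of the nodes, and taking a vote. We show that its sample complexity can jump back and forth as $p$ varies. Given $\varepsilon>0$ and any two disjoint finite sets of fractions, we construct models with eigenvalues in $[1/2,2]$, polylogarithmic degree and inverse polylogarithmic edge strength. At every fraction in the first set, polylogarithmically many samples suffice. At every fraction in the second set, the required number lies between $M^{1-\varepsilon}$ and $M^{1+\varepsilon}$. The lower bound covers majority voting with any number of minipatches, any common threshold, and any common penalty above a constant multiple of the noise level. It holds although the false edges induced by unsampled nodes are negligible compared with the true edges.

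**Index Terms:** Gaussian graphical models, graphical model selection, graphical Lasso, minipatch ensembles, sample complexity.

## I. Introduction

A Gaussian graphical model describes conditional dependence among the coordinates of $X\sim\mathcal N(0,\Sigma^*)$ in $\mathbb R^M$. Its edge set $\mathcal E^*$ is the off-diagonal support of $\Theta^*=(\Sigma^*)^{-1}$, and graphical model selection asks for $\mathcal E^*$ given $N$ observations.

For very large $M$, Yao, Wang and Allen [1] proposed MPGraph, which solves many small problems on random subsets of the nodes and observations and combines them by voting. They report that it is more accurate than full-data methods, expect its sample complexity to match that of neighborhood selection, and recommend sampling 5–10% of the nodes. Their theorem, however, needs a sample size proportional to the number of edges in a minipatch, which typically grows linearly with $M$.

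We ask how much node sampling can change the sample complexity. For penalties above the noise level, we show that it can move it from nearly linear to polylogarithmic, and also the other way.

### A. Related Works

The graphical Lasso [2] needs a sample size governed by the maximum degree when an irrepresentability condition holds [3]. Under eigenvalue bounds alone, the guarantees in [4], [5] depend on the total number of edges, a gap discussed by Janková and van de Geer [5]. The thresholded estimator of Wang and Allen [6], and hence MPGraph, inherits this dependence.

Meinshausen [7] gave a four-node example in which shrinking true edges creates a false edge. Our construction iterates that effect. Heinävaara et al. [8] found severe failures in ill-conditioned models. Neither work concerns node sampling.

Randomization can weaken the conditions for variable selection [9], and feature subsampling regularizes least squares [10]. On the negative side, unobserved nodes induce false edges [11]. In our models these induced edges are too weak to prevent recovery.

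Our proofs use the primal-dual witness method of [3], the block decomposition of [12], [13], and a weighted matrix norm in the spirit of [14].

**Contributions:** We construct well-conditioned models of polylogarithmic degree on which MPGraph needs polylogarithmically many samples at one prescribed finite set of sampling fractions and nearly $M$ samples at another. The lower bound assumes a common threshold and a common penalty above the noise level. Within this class of tunings, minipatch sampling can give an exponential statistical gain over its own base estimator, and it can cause an exponential loss.

## II. Sample Complexity of Minipatch Graph Learning

### A. Review: The MPGraph Estimator

Fix $p\in(0,1]$. MPGraph independently draws $K$ minipatches. Each consists of $n$ of the $N$ observations and a set $F$ of $m=\lfloor pM\rfloor$ nodes, chosen uniformly. With $S$ the sample second-moment matrix of a minipatch, it computes

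$$\hat\Theta=\arg\min_{\Theta\succ0}\ \operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|. \tag{1}$$

The minipatch votes for the pairs with $|\hat\Theta_{ij}|>\tau$. A pair enters the output $\hat{\mathcal E}$ if some minipatch contains it and at least half of the minipatches containing it vote for it.

By Bernstein's inequality there is an absolute constant $\omega_0\ge1$ with the following property. If all variances are at most 2 and $n\ge\log M$, then with probability at least $1-M^{-5}$,

$$\max_{i,j\in F}|S_{ij}-\Sigma^*_{ij}|\le \frac{\omega_0}{40}\sqrt{\frac{\log M}{n}}. \tag{2}$$

We call a tuning $(n,K,\lambda,\tau)$ **admissible** if

$$\log M\le n\le N,\qquad K\ge1,\qquad \tau\ge0,\qquad \lambda\ge\omega_0\sqrt{\log M/n}.$$

The tuning is nonrandom but may depend on the true model. The case $p=K=1$, $n=N$ is the thresholded graphical Lasso on the full data.

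### B. The Model

Let $0<\varepsilon\le1/10$, and let $\mathcal P_e$ (easy) and $\mathcal P_h$ (hard) be disjoint finite subsets of $(0,1]$. We may assume that their union $\mathcal P$ contains 1. Fix an even integer $q\ge10^4$ with $p^2q\ge200$ for all $p\in\mathcal P$, and put

$$R=q^4,\quad Q=q^7,\quad \beta=q^{-4},\quad w=q^{-6}.$$

Then $Q\beta^2=QRw^2=1/q$, $Rw=q^{-2}$ and $QR\beta w=q$.

Let $\delta=\varepsilon/100$, and let $T$ be a power of $q$ with $T^\delta\ge2QR$. A small constant $\kappa>0$ is chosen last. Put $\rho=1/\log M$, and let $a$ be the least multiple of $3^T$ with $a\ge\rho^{-8}$.

**Clouds and modes.** A *cloud* is a set of $a$ nodes with equally frequent labels in $\{0,1,2\}^T$. For $c\le T$, let $\xi_c(i)=2$ if coordinate $c$ of the label of $i$ is 0, and $\xi_c(i)=-1$ otherwise. The *modes* of a cloud are the orthonormal vectors

$$\phi_0=\mathbf 1/\sqrt a,\qquad \phi_c=\xi_c/\sqrt{2a}.$$

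Note that $\xi_c$ has mean zero, while its sign has mean $-1/3$.

A *gadget* has covariance $I+\Phi A\Phi^{\top}$. The columns of $\Phi$ are the modes used below. They are partitioned into *groups*, and $A$ is block diagonal over the groups.

**Trees.** A gadget of depth $L\ge1$ has two rooted trees of *hub* clouds, with leaves at level 0 and roots at level $L$. Each non-leaf hub has $Q$ children of each type $c\le T$.

A hub at level $\ell$ *owns* $b_\ell=R(T/R)^\ell$ *satellite* clouds at that level, divided into batches of $R$. The satellites of a leaf hub have types $1,\dots,R$. For $\ell\ge1$, the satellites of a hub $x$ are indexed by $(c,j)$ with $c\le T$ and $j\le b_{\ell-1}/R$. Satellite $(c,j)$ has type $c$. Its children are the $j$th batches of the $Q$ type-$c$ children of $x$.

We identify corresponding satellites of the two hub roots. A root satellite therefore has two owners and $2QR$ children. Every other cloud belongs to one of two *halves*, according to its hub tree.

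**Stars.** For each non-leaf hub $x$ and type $c$, form a group whose center is $\phi_c$ of $x$ and whose outer modes are $\phi_0$ of its type-$c$ children. Set $A=\sqrt2\beta$ between the center and each outer mode, and zero elsewhere in the group. For each non-leaf satellite do the same, with center $\phi_1$, all its children, and weight $\sqrt2w$.

**Connectors.** Each leaf satellite $v$, of type $c$ and with owner $x$, has one more group. It consists of two *terminals*, $\phi_c$ of $x$ and $\phi_1$ of $v$, and the modes $\phi_0$ of some new *link* clouds at level 0. There are two versions.

- In a *chain gadget* with parameter $k\ge1$, each connector has $k$ links. Its block is $(I-\rho P_k)^{-1}-I$, where $P_k$ is the adjacency matrix of a path through the links between the terminals.
- In a *switch gadget*, indexed by $k=0$, each block $A$ is a fixed matrix with absolute row sums at most $\kappa$. For every $p\in\mathcal P$, all entries of $A(I+pA)^{-1}$ are nonzero. The entry between the terminals is negative if $p\in\mathcal P_e$ and $c>R/2$, and positive otherwise. Lemma 1 supplies such blocks.

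**The full model.** Take one independent gadget for each $(L,k)$ with $(TQ)^L\le M^{1-\varepsilon/4}$ and $0\le k\le\log M$. These use $o(M)$ nodes. Add an independent pair of unit-variance nodes with covariance

$$\theta=\rho^{1.2}/a,$$

called the *weak edge*. The remaining nodes are independent standard Gaussians.

### C. Theoretical Analysis

Write $\theta_{\min}=\min_{(i,j)\in\mathcal E^*}|\Theta^*_{ij}|$.

**Theorem 1.** *Let $0<\varepsilon\le1/10$, and let $\mathcal P_e,\mathcal P_h\subset(0,1]$ be finite and disjoint. There is a constant $C$ such that, for all large $M$, the model above has eigenvalues in $[1/2,2]$, maximum degree at most $C\log^8M$, and $\theta_{\min}\ge\log^{-10}M$. As $M\to\infty$:*

*(a) For every $p\in\mathcal P_e\cup\mathcal P_h$, with probability $1-o(1)$ over $F$, the entries of $(\Sigma^*_F)^{-1}$ have modulus at least $\theta_{\min}$ on true edges and are uniformly $o(\theta_{\min})$ on non-edges.*

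*(b) If $p\in\mathcal P_e$ and $N\ge C\log^{20}M$, some admissible tuning with $K=O(\log M)$ and $\lambda\asymp\sqrt{\log m/n}$ has $\mathbb P(\hat{\mathcal E}=\mathcal E^*)\to1$. If $p=1$, then $K=1$ suffices.*

*(c) If $p\in\mathcal P_h$ and $N\le M^{1-\varepsilon}$, then $\mathbb P(\hat{\mathcal E}=\mathcal E^*)\to0$, uniformly over admissible tunings.*

*(d) If $p\in\mathcal P_h$ and $N\ge M^{1+\varepsilon}$, some admissible tuning has $\mathbb P(\hat{\mathcal E}=\mathcal E^*)\to1$.*

The proof is in the Supplementary Materials. Its mechanism is as follows.

The penalty moves each fitted covariance entry by $\lambda$ times the *sign* of the fitted precision entry. A block proportional to $\xi_c\xi_1^\top$ has mean zero, but its sign has mean $1/9$. The next level of the trees amplifies this mean by $p^2q$ and acquires a block of false edges with the same sign pattern. After $L$ levels, the two hub roots share so many false neighbors that large false edges appear between them.

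At an easy fraction, half of the connector signs are reversed, so this process does not start.

Sampling causes a further difficulty. The marginal precision matrix is dense, and when $\lambda$ is very small its tiny entries also contribute signs. The chain gadgets handle this. Their unsampled nodes create a starting block just above scale $\lambda$, while all other hub–satellite entries stay below that scale.

### D. Practical Considerations

Three choices of fractions illustrate the theorem, always within admissible tunings.

- With $\mathcal P_e=\{0.05\}$ and $\mathcal P_h=\{1\}$, MPGraph needs polylogarithmically many samples, while its base estimator on the full data needs nearly $M$.
- With $\mathcal P_e=\{1\}$ and $\mathcal P_h=\{0.05,0.1\}$, the comparison is reversed at both fractions used as defaults in [1].
- With $\mathcal P_e=\{0.05,0.1\}$ and $\mathcal P_h=\{0.07\}$, sample complexity is not monotone even within the recommended range.

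The models themselves are easy to learn. The row sums of $|\Theta^*|$ are bounded, so thresholded CLIME recovers them from polylogarithmically many samples [15].

Theorem 1 does not contradict the theorem of [1], whose edge-strength assumption already requires a nearly linear sample size here. We also do not impose their Assumption 5 on unsampled nodes. Part (a) is the property that assumption is intended to secure. Thus bounded eigenvalues and weak induced edges cannot give a guarantee that is polynomial in the degree, $1/\theta_{\min}$ and $\log M$ at any fixed sampling fraction.

## III. Discussion

For admissible tunings, no fixed sampling fraction is uniformly preferable to another. On suitable sparse, well-conditioned models, either one can need exponentially fewer samples.

The result is asymptotic and its constants are very large, so it makes no prediction for the benchmarks in [1]. It does not cover penalties below the admissible range, or thresholds tuned separately on each minipatch as in the eBIC implementation of [1]. Extending the theorem to those tunings, or to bounded degree, is left open here.

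## References

[1] T. Yao, M. Wang and G. I. Allen, "Fast and accurate graph learning for huge data via minipatch ensembles," arXiv:2110.12067.

[2] M. Yuan and Y. Lin, "Model selection and estimation in the Gaussian graphical model," *Biometrika*, 2007.

[3] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.*, 2011.

[4] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, 2008.

[5] J. Janková and S. van de Geer, "Inference in high-dimensional graphical models," arXiv:1801.08512.

[6] M. Wang and G. I. Allen, "Thresholded graphical Lasso adjusts for latent variables," arXiv:2104.06389.

[7] N. Meinshausen, "A note on the Lasso for Gaussian graphical model selection," *Statist. Probab. Lett.*, 2008.

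[8] O. Heinävaara, J. Leppä-aho, J. Corander and A. Honkela, "On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation," arXiv:1603.02532.

[9] N. Meinshausen and P. Bühlmann, "Stability selection," *J. R. Stat. Soc. B*, 2010.

[10] D. LeJeune, H. Javadi and R. G. Baraniuk, "The implicit regularization of ordinary least squares ensembles," *AISTATS*, 2020.

[11] G. Vinci, G. Dasarathy and G. I. Allen, "Graph quilting: graphical model selection from partially observed covariances," arXiv:1912.05573.

[12] D. M. Witten, J. H. Friedman and N. Simon, "New insights and faster computations for the graphical lasso," *J. Comput. Graph. Stat.*, 2011.

[13] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *JMLR*, 2012.

[14] S. Jaffard, "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré C*, 1990.

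[15] T. Cai, W. Liu and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *JASA*, 2011.

# Supplementary Materials

## A. Preliminaries

Let $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ be the entrywise norms and $\|\cdot\|_2$ the operator norm. Let $\|\cdot\|_{\rm sum}$ be the largest absolute row or column sum. We write $Y(x,y)$ for the block of $Y$ between clouds $x,y$, and $\mu(\cdot)$ for the mean entry of a block.

Constants $C$ may depend on $\varepsilon,\mathcal P,q,T$, but not on $\kappa,M,L,k$ or the tuning. Limits are taken as $M\to\infty$ with $\kappa$ fixed, uniformly over the gadgets and tunings considered.

With $W=\hat\Theta^{-1}$, the optimality conditions for (1) are $W_{ii}=S_{ii}$ and, for $i\ne j$,

$$|W_{ij}-S_{ij}|\le\lambda,\qquad W_{ij}-S_{ij}=\lambda\operatorname{sign}\hat\Theta_{ij}\ \text{ if }\hat\Theta_{ij}\ne0. \tag{3}$$

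**Lemma 1.** *For any $\chi:\mathcal P\to\{\pm1\}$ and $\kappa>0$, there is a symmetric $A$, of size depending only on $\mathcal P$, with $\|A\|_{\rm sum}\le\kappa$ and the following property. For all $p\in\mathcal P$, the matrix $A(I+pA)^{-1}$ has no zero entry, and its $(1,2)$ entry has sign $\chi(p)$.*

**Proof of Lemma 1:** Interpolate $\chi(p)=\sum_{j=0}^hc_j(-p)^j$ on $\mathcal P$, with $h=|\mathcal P|-1$. Join vertices 1 and 2 by internally disjoint paths of lengths $1,\dots,h+1$. Give the path of length $j+1$ weights of equal modulus with product $c_jz^{h+1}$. Let $A$ be the weighted adjacency matrix. All weights are $O(z)$ as $z\downarrow0$.

Every walk from 1 to 2 uses all edges of some path. Expanding $A(I+pA)^{-1}=\sum_r(-p)^rA^{r+1}$ therefore gives the entry $z^{h+1}\chi(p)+O(z^{h+2})$. Fix $z$ small. Each entry of $A(I+pA)^{-1}$ is a nonzero rational function of $A$, so a small generic perturbation removes all zeros. ∎

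The next lemma is a variant of the bounds in [4], [5]. We need it without assuming that $s\lambda^2$ is small.

**Lemma 2.** *Let $\Sigma\succeq I/4$. Suppose $\Theta=\Sigma^{-1}$ has at most $d$ nonzero entries per row and $s$ in total. If $\|S-\Sigma\|_{\max}\le\lambda$ and $d\lambda\le1/12$, then*

$$\|\hat\Theta-\Theta\|_{\max}\le C(d\lambda+s\lambda^2),\qquad \|\hat\Theta\|_2\le C(1+s\lambda^2).$$

**Proof of Lemma 2:** Put $\Delta=\hat\Theta-\Theta$, $E=W-\Sigma$ and $\Psi=\Delta W\Delta\succeq0$. Then $\|E\|_{\max}\le2\lambda$, and expansion gives

$$\Delta=\Psi-\Theta E\Theta,\qquad \hat\Theta\preceq2\Theta+\Psi,\qquad \operatorname{tr}(\Sigma\Psi)=-\operatorname{tr}(E\Delta).$$

Let $E_0$ be the restriction of $E$ to the support of $\Theta$. Off that support, (3) gives $E_{ij}\Delta_{ij}\ge0$. By Cauchy–Schwarz,

$$\operatorname{tr}(\Sigma\Psi)\le-\operatorname{tr}(E_0\Delta)\le\operatorname{tr}(\Sigma\Psi)^{1/2}\operatorname{tr}(\hat\Theta E_0\Theta E_0)^{1/2}.$$

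Hence

$$\tfrac14\operatorname{tr}\Psi\le\operatorname{tr}\big((2\Theta+\Psi)E_0\Theta E_0\big)\le128s\lambda^2+16d^2\lambda^2\operatorname{tr}\Psi.$$

Thus $\operatorname{tr}\Psi\le Cs\lambda^2$. Both claims follow, since $\|\Theta E\Theta\|_{\max}\le32d\lambda$. ∎

## B. The Model on a Random Minipatch

Fix $p\in\mathcal P$. Put $\eta=\rho^3$ if $p<1$, and $\eta=0$ if $p=1$. Call a minipatch *regular* if (2) holds and, in every cloud, each label is sampled $pa3^{-T}$ times up to relative error $\eta$. Since $a\rho^6\ge\log^2M$, Hoeffding's inequality for sampling without replacement shows that a minipatch is irregular with probability at most $2M^{-5}$.

On a regular minipatch, (3) shows that (1) splits into separate problems for the gadgets, the weak edge and the isolated nodes. Until Section F, we work with one gadget on one regular minipatch. We write $\Sigma_F$ for its covariance and $\Theta_F=\Sigma_F^{-1}$.

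Two clouds are *adjacent* if they have modes in a common group, and distances between nodes are distances between their clouds. A *system* is a satellite tree together with the links of its connectors. For $\zeta>1$, define the submultiplicative norm

$$\|Y\|_\zeta=\big\|\big(|Y_{ij}|\zeta^{\operatorname{dist}(i,j)}\big)\big\|_{\rm sum}.$$

Put $\sigma=1$ in a switch gadget and $\sigma=\rho^{k+1}(1-p)^k$ in a chain gadget.

**Lemma 3.**

*(i) $\|\Theta_F\|_{\rm sum}\le C$. For $r\ge1$, the entries at distance greater than $r$ form a matrix with sum norm at most $(C\eta)^r$ and max norm at most $(C\eta)^r/a$.*

*(ii) The entries of $\Theta_F$ have modulus at least $\rho/(2a)$ on true edges and at most $C\rho^2/a$ on non-edges.*

*(iii) If $v$ is a satellite and $y$ lies outside its system, then $\|\Theta_F(y,v)\|_{\max}\le C\sigma\eta/a$, with one exception. When $v$ is a leaf of type $c$ and $y$ owns it, there is an additional term $-\sigma_v\xi_c\xi_1^\top/(2a)$. In a chain gadget, $\sigma_v=(1+o(1))\sigma$. In a switch gadget, $\sigma_v$ tends to a nonzero constant with the sign prescribed in Section II-B.*

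*(iv) For fixed $\zeta$, there is a matrix $\Theta'$ supported at distance at most 1 with $\|\Theta_F-\Theta'\|_\zeta=o(1)$. Its principal submatrix on the non-hub nodes has an inverse of $\zeta$-norm at most $C\zeta$.*

**Proof of Lemma 3:** The Gram matrix $D=\Phi_F^\top\Phi_F$ is block diagonal over clouds, and $\|D-pI\|_{\rm sum}\le C\eta$. Write $D=D_0+D_1$, where $D_0$ is its diagonal, and put $\Lambda=A(I+D_0A)^{-1}$. This matrix is block diagonal over groups. It has sum norm at most $C$ and is within $C\eta$ of $\Lambda_p=A(I+pA)^{-1}$. The Woodbury identity gives

$$\Theta_F=I-\Phi_F\sum_{r\ge0}\Lambda(-D_1\Lambda)^r\,\Phi_F^\top. \tag{4}$$

The entries of $\Phi_F$ have modulus at most $\sqrt{2/a}$, and term $r$ reaches distance at most $r+1$. This proves (i).

For (ii), the off-diagonal entries of $\Theta_F$ are within $C\eta/a$ of those of $-\Phi\Lambda_p\Phi^\top$, and $\Theta^*=I-\Phi\Lambda_1\Phi^\top$. On a star with $h$ outer modes and weight $\gamma$, the center–center, center–outer and outer–outer entries of $\Lambda_p$ are

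$$\frac{-hp\gamma^2}{1-hp^2\gamma^2},\qquad \frac{\gamma}{1-hp^2\gamma^2},\qquad \frac{-p\gamma^2}{1-hp^2\gamma^2}.$$

The last value also occurs on the outer diagonal. Distinct clouds share at most one group. So entries between distinct clouds in a star or switch connector are nonzero constants divided by $a$. Within a cloud there are the following cases.

- In an internal hub, the entry is a nonzero multiple of $1+\frac Q2\sum_c\xi_c(i)\xi_c(j)$. This cannot vanish, because the sum is an integer.
- In a root hub, it is a nonzero multiple of that sum, whose vanishing does not depend on $p$.
- In a non-leaf satellite, the center term dominates.
- In a leaf, the $\phi_0$ term dominates once $\kappa$ is small.
- In a switch link, it is nonzero by construction.

On a chain connector,

$$\Lambda=\rho P_k\sum_{r\ge0}\big((I-D_0)\rho P_k\big)^r. \tag{5}$$

This equals $\rho P_k$ when $p=1$ and is always within $C\rho^2$ of it. These cases prove (ii).

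For (iii), expand (4) into walks that end at a mode of $v$. A walk can enter the system only from the hub terminal of a connector. It cannot continue from a link, because $D_1$ vanishes on links. It must therefore use a terminal-to-terminal entry $\sigma_{v'}$ of $\Lambda$. The term $r=0$ gives the stated exception, and the remaining terms total at most $C\eta\max_{v'}|\sigma_{v'}|/a$.

For switches, the claim about $\sigma_v$ holds by construction. For chains with $p=1$, we have $\sigma_v=0$. For $p<1$, the shortest walk in (5) contributes $\sigma(1+O(k\eta))$. Including longer walks multiplies this by a factor between 1 and

$$\sum_{j\ge0}\binom{k+1+2j}{j}\rho^{2j}=1+O(k\rho^2).$$

Since $k\le1/\rho$, this proves (iii).

For (iv), let $\tilde\Phi=\Phi_FD^{-1/2}$ and

$$\Theta'=I+\tilde\Phi\big((I+pA)^{-1}-I\big)\tilde\Phi^\top.$$

The approximation follows from (4). The columns of $\tilde\Phi$ are orthonormal and supported on single clouds, so the non-hub submatrix is inverted group by group. Its inverse has range 1 and bounded sum norm. ∎

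## C. Linearizing the Graphical Lasso

Let $a_y$ be the number of sampled nodes in cloud $y$, and let $\tilde\xi_c$ be $\xi_c$ centered over the sampled nodes of its cloud. Define a symmetric matrix $\Sigma^\circ=I+B$, where $B$ is supported on parent–child blocks. For a child $y$ of $x$, set

$$B(y,x)=\frac{p\beta}{a_y}\mathbf 1\tilde\xi_c^\top\quad(y\text{ a hub of type }c),\qquad B(y,x)=\frac{pw}{a_y}\mathbf 1\tilde\xi_1^\top\quad(y\text{ a satellite}).$$

These blocks have sum norm at most $3\beta$ and $3w$, respectively. Also $\|\Sigma_F-\Sigma^\circ\|_{\rm sum}\le C\kappa+o(1)$. The components of $\Sigma^\circ$ are contained in the individual trees and links.

Cutting a tree at a cloud $z$ leaves two *sides*: the strict descendants of $z$, and the part of the tree outside its subtree. We also count a whole tree, or a single link, as a side.

**Lemma 4.** *Let $V$ be either all nodes or all non-hub nodes. Let $\Delta$ be symmetric, with nonzero hub–satellite blocks only where the hub owns the satellite. Put $G=\Sigma^\circ\Delta\Sigma^\circ$ and $g=\max_{i,\,j\in V}|G_{ij}|$.*

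*(i) If $y'\subset V$, and $\Delta$ vanishes between a side containing $y$ and a side containing $y'$, then $\|G(y,y')\|_{\max}\le7\beta g$.*

*(ii) If hub $x$ does not own satellite $v$, then $\|G(x,v)\|_{\max}\le63g/q$.*

*(iii) If $x$ owns $v$, of type $c$, then*

$$G(x,v)=\Delta(x,v)+p^2q\,\bar\mu\,\tilde\xi_c\tilde\xi_1^\top+\mathrm{Rem},\qquad \|\mathrm{Rem}\|_{\max}\le q^{-2}g. \tag{6}$$

*Here $\bar\mu$ averages $\mu(\Delta(x',v'))$ over the $QR$ children $v'$ of $v$ in the half of $x$, with owners $x'$. For a leaf, $\bar\mu=0$. In particular, $|\mu(G(x,v))-\mu(\Delta(x,v))|\le q^{-2}g$.*

**Proof of Lemma 4:** (i) Since $\tilde\xi_c^\top\mathbf 1=0$, the product of blocks along two consecutive upward steps, or two consecutive downward steps, is zero. Therefore

$$\Sigma^\circ(y,\cdot)-B(y,z)\Sigma^\circ(z,\cdot)$$

is supported on the side of $z$ containing $y$. Applying this at both cuts $z,z'$ gives

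$$G(y,y')=B(y,z)G(z,y')+G(y,z')B(z',y')-B(y,z)G(z,z')B(z',y').$$

If a side is a whole tree or a link, omit the terms involving its cut. The bound follows.

(ii) and (iii). Fix a hub tree, and let $x(v')$ be the owner of $v'$ in it. Then

$$G(x,v)=\sum_{v'}\Sigma^\circ(x,x(v'))\,\Delta(x(v'),v')\,\Sigma^\circ(v',v).$$

The sum runs over $v$, its parent and its children, whenever they have such an owner. Let $h$ be the largest modulus of a hub–satellite entry of $\Delta$.

Suppose $x$ owns $v$. Each child contributes $p^2\beta w\,\mu(\Delta(x',v'))\tilde\xi_c\tilde\xi_1^\top$, and the parent contributes at most $9q^{-10}h$ entrywise. The children's term has mean zero, so $|\mu(\Delta(x,v))|\le g+9q^{-10}h$ for every ownership pair. Consequently

$$h\le(1+5q)(g+9q^{-10}h),$$

and $h\le7qg$. This proves (iii).

Suppose $x$ does not own $v$. Then $v$ contributes at most $3\beta h$ and its parent at most $3wh$. A child $v'$ contributes only if $x$ equals $x(v')$ or is its child. There are at most $R$ such children, each contributing at most $3wh$. The total is at most $9Rwh\le63g/q$. ∎

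We now set up the witness argument. Choose a symmetric set $\mathcal A$ of *candidate* cloud pairs, a set $V$ as in Lemma 4, and a symmetric matrix $\bar\Theta$ supported on $\mathcal A$. We require:

- **(W1)** $\mathcal A$ contains the diagonal blocks, and its hub–satellite pairs are ownership pairs.
- **(W2)** Every non-candidate pair meets $V$, and every node in $V$ has $o(1/\lambda)$ candidate partners.
- **(W3)** $\|\bar\Theta-\Theta_F\|_{\max}=o(\lambda)$ and $\|\bar\Theta-\Theta_F\|_{\rm sum}=o(1)$.

Then $\bar\Sigma=\bar\Theta^{-1}$ is positive definite and has bounded sum norm. The identity $\bar\Sigma-\Sigma_F=\bar\Sigma(\Theta_F-\bar\Theta)\Sigma_F$ gives $\|\bar\Sigma-\Sigma_F\|_{\max}=o(\lambda)$. Hence $\|S-\bar\Sigma\|_{\max}\le\lambda/30$.

For $u\in[0,1]$, let $\Theta_u$ solve (1) over matrices supported on $\mathcal A$, with input $\bar\Sigma+u(S-\bar\Sigma)$ and penalty $u\lambda$. The objectives are strictly convex and uniformly coercive, so $\Theta_u$ is continuous in $u$, with $\Theta_0=\bar\Theta$. Write

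$$\Delta=\Theta_u-\bar\Theta,\qquad E=\Theta_u^{-1}-\bar\Sigma,\qquad G=\Sigma^\circ\Delta\Sigma^\circ.$$

**Lemma 5.** *For small $\kappa$ and large $M$:*

*(i) If $\|E\|_{\max}\le3\lambda$, then $|\Delta_{ij}|\le C\lambda$ and $|G_{ij}+E_{ij}|\le q^{-2}\lambda$ for all $j\in V$. In particular, $g\le4\lambda$.*

*(ii) Suppose that, for every $u$ with $\|E\|_{\max}\le3\lambda$, we have $|G_{ij}|\le\lambda/4$ on all non-candidate pairs with $j\in V$. Then $\Theta_1=\hat\Theta$, and $\|E\|_{\max}\le2\lambda$ at $u=1$.*

**Proof of Lemma 5:** From $\Delta=-\bar\Theta E(\bar\Theta+\Delta)$, column $j$ satisfies $\|\Delta_j\|_{\max}\le C\lambda(1+\|\Delta_j\|_1)$. For $j\in V$, (W2) gives $\|\Delta_j\|_{\max}\le C\lambda$ and $\|\Delta_j\|_1=o(1)$. Next,

$$-\bar\Sigma\Delta\Sigma^\circ=E\bar\Theta\Sigma^\circ+E\Delta\Sigma^\circ.$$

Columns of $\Sigma^\circ$ indexed by $V$ are supported in $V$. Both $\bar\Sigma-\Sigma^\circ$ and $\bar\Theta\Sigma^\circ-I$ have sum norm at most $C\kappa+o(1)$. Thus $|G_{ij}+E_{ij}|\le(C\kappa+o(1))\lambda$, which proves (i).

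For (ii), the optimality conditions give $|E_{ij}|\le2\lambda$ on $\mathcal A$. Whenever $\|E\|_{\max}\le3\lambda$, part (i) and the hypothesis give $|E_{ij}|\le\lambda/2$ off $\mathcal A$. So the continuous function $\|E\|_{\max}$ starts at zero and never enters $(2\lambda,3\lambda]$. At $u=1$, the non-candidate entries of $\Theta_1^{-1}-S$ have modulus less than $\lambda$. Hence $\Theta_1$ satisfies (3). ∎

## D. Easy Fractions

**Lemma 6.** *Let $p\in\mathcal P_e$, $\lambda=\rho^{1.5}/a$ and $\|S-\Sigma_F\|_{\max}\le q^{-2}\lambda$. Then every gadget satisfies $\|\hat\Theta-\Theta_F\|_{\max}\le C\lambda$.*

**Proof of Lemma 6:** Let $V$ be all nodes. The candidates are pairs of clouds that are equal, adjacent or siblings, except that in chain gadgets we exclude hub–satellite pairs. Let $\bar\Theta$ be the restriction of $\Theta_F$ to the candidates.

Each node has at most $Ca\log M=o(1/\lambda)$ partners. By Lemma 3 and (5), the deleted entries have max norm at most $C\rho^2/a$ and sum norm $o(1)$. So (W1)–(W3) hold, and it remains to check the hypothesis of Lemma 5(ii).

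For a non-candidate pair within one tree, one cloud lies at least two levels below their lowest common ancestor. Cut at its parent and apply Lemma 4(i). For a link and a cloud in a tree containing one of its terminals, cut at that terminal. All other non-candidate pairs, except hub–satellite pairs, need no cut. Lemma 4(ii) handles hub–satellite pairs without ownership.

For a non-candidate ownership pair, use (6) with $\Delta(x,v)=0$. Here $\bar\mu=0$ unless $v$ has level 1 in a switch gadget.

In that remaining case, the children's blocks of $\bar\Theta$ have entries of order $1/a\gg\lambda$. By Lemma 5(i), they keep their signs in $\Theta_u$. Half of these sign blocks have mean $1/9+o(1)$, and the other half have mean $-1/9+o(1)$. The optimality conditions therefore bound the modulus of the average of $\mu(E(x',v'))$ by $2q^{-2}\lambda$. Lemmas 5(i) and 4(iii) give $|\bar\mu|\le7q^{-2}\lambda$, so (6) yields $\|G(x,v)\|_{\max}\le\lambda/4$.

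Lemma 5 now proves the claim. ∎

## E. Hard Fractions

Fix a label. A *root pair* consists of one node with that label from each hub root of a gadget. Root pairs are non-edges.

**Lemma 7.** *Let $p\in\mathcal P_h$ and $M^{-(1-\varepsilon)/2}\le\lambda<2\theta$, with the tuning admissible. There is a gadget, depending only on $p$ and $\lambda$, such that on every regular minipatch a fraction $1-o(1)$ of its sampled root pairs satisfy $\hat\Theta_{ij}\ge1/a$.*

**Proof of Lemma 7:**

*Step 1: Choosing the gadget.* Put $t=a\lambda<2\rho^{1.2}$. Let $L$ be least with $J:=(TQ)^L\ge t^{-2-\varepsilon}$. Then $J\le TQ\,M^{1-\varepsilon/2}$, so this depth is available.

If $p=1$ or $t\ge\rho^{2.5}$, take $k=0$. Otherwise take the largest $k$ with $\rho^{k+1}(1-p)^k\ge\rho^{-1/4}t$. In the latter case, $1\le k\le\log(1/t)\le\log M$ and $\sigma\le C\rho^{-5/4}t$. In both cases,

$$t=o(\sigma),\qquad \sigma\eta=o(t). \tag{7}$$

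*Step 2: Locating the solution.* Let $V$ be the non-hub nodes and $\ell_0=\lfloor\delta L\rfloor$. A *cell* consists of a hub at level $\ell_0$, its descendants, and the links attached to them. Call a cloud *low* if its level is less than $L/2$. The candidates are:

- all hub–hub pairs and all ownership pairs;
- link–hub and link–link pairs in one cell;
- satellite–satellite and satellite–link pairs in one system, unless both clouds are low and lie in different halves.

Let $\bar\Theta$ be the restriction of $\Theta_F$ to candidate pairs at distance at most $\ell_0$. All pairs at distance at most 1 are retained, so the deleted part has sum norm $o(1)$.

Entries at distance greater than $\ell_0$ are $o(\lambda)$ by Lemma 3(i), since $\ell_0\asymp\log(1/t)$ and $\eta\to0$. A step between adjacent clouds changes the level by at most one. Thus every hub or link within distance $\ell_0$ of a link lies in its cell, and low clouds in different halves are farther apart than $\ell_0$. The remaining deleted entries are $o(\lambda)$ by Lemma 3(iii) and (7). This proves (W3).

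Since $2QR\le T^\delta$ and $k\le\log J$, we have the following counts for large $M$:

- the gadget has at most $aJ^{1+\delta}$ nodes;
- every node of $V$ has at most $aJ^{3\delta}$ candidate partners;
- every row of $\bar\Theta$ has at most $aJ^{3\delta}$ nonzero entries;
- $b_L\ge J^{1-\delta}$.

For the third count, each tree cloud is adjacent to at most $2TQ$ tree clouds, and links do not shorten paths. Put $t'=tJ^{3\delta}$. Then $t'\to0$, which gives (W2).

Lemma 4(ii) handles non-candidate hub–satellite pairs, and Lemma 4(i) handles the others. For a link and a hub in the same half, cut at the top of the link's cell. For low clouds of one system in different halves, cut at each satellite's ancestor of level $\lceil L/2\rceil$. No other pair needs a cut. Lemma 5 therefore gives $\hat\Theta=\Theta_1$, and we take $u=1$ from now on.

*Step 3: Propagating signs.* We claim that every ownership pair, with $v$ of type $c$, satisfies

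$$\operatorname{sign}\hat\Theta(x,v)=-\operatorname{sign}(\xi_c\xi_1^\top). \tag{8}$$

At the leaves this follows from Lemma 3(iii), (7) and $|\Delta_{ij}|\le C\lambda$.

Suppose (8) holds for the children of $v$. By (3),

$$\mu(E(x',v'))\le-\lambda/9+\lambda/30+o(\lambda).$$

Lemmas 5(i) and 4(iii) then give $\bar\mu\ge\lambda/20$. Since $p^2q\ge200$, every entry of $p^2q\bar\mu\,\tilde\xi_c\tilde\xi_1^\top$ has modulus at least $9\lambda$. In (6), the terms $G(x,v)$ and $\mathrm{Rem}$ total at most $5\lambda$, and $\bar\Theta(x,v)$ is $o(\lambda)$. This proves (8). It also shows that, above the leaves, these entries of $\hat\Theta$ have modulus in $[\lambda,C\lambda]$.

*Step 4: The contribution of shared neighbors.* Let $U=U_1\cup U_2$ be the nodes of the two hub trees. Define

$$\Gamma=(\hat\Theta_{VV})^{-1},\qquad H=\hat\Theta_{UV}\Gamma\hat\Theta_{VU},\qquad \Omega=(W_{UU})^{-1}.$$

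The Schur complement formula gives $\hat\Theta_{UU}=\Omega+H$.

We have $\|\Delta_{VV}\|_{\rm sum}\le Ct'$, so $\|\Gamma-\Sigma^\circ_{VV}\|_{\rm sum}\le C\kappa+o(1)$. On the root satellites, $\Sigma^\circ$ is the identity. For a root pair $(i,j)$, rows $i$ and $j$ of $\hat\Theta_{UV}$ are supported on these satellites and have identical signs by (8). For small $\kappa$, it follows that

$$H_{ij}\ge\tfrac14pa\,b_L\lambda^2\ge\frac{p\,t^2J^{1-\delta}}{4a}\ge\frac2a. \tag{9}$$

*Step 5: Excluding cancellation.* A subscript $12$ denotes the $U_1\times U_2$ block. We first show that

$$\|H_{12}\|_1\le C|V|\,t'^2\le a\,t^{-2\varepsilon}. \tag{10}$$

Let $\Gamma_0=(\bar\Theta_{VV})^{-1}$ and $\zeta=(TQ)^4$. The matrix $\bar\Theta-\Theta'$ is a restriction of $\Theta_F-\Theta'$. Lemma 3(iv) and a Neumann series therefore give $\|\Gamma_0\|_\zeta\le C$. So the entries of $\Gamma_0$ at distance at least $L/2$ have sum norm at most $CJ^{-2}\le Ct^4$. Moreover,

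$$\|\Gamma-\Gamma_0+\Gamma_0\Delta_{VV}\Gamma_0\|_{\rm sum}\le Ct'^2.$$

For $i\in V$, let $f_i$ and $f'_i$ be the $\ell_1$ norms of column $i$ of $\hat\Theta$ over $U_1$ and $U_2$. Both are at most $C$, and both are at most $Ct$ above level 0. We have

$$\|H_{12}\|_1\le\sum_{i,j\in V}f_i|\Gamma_{ij}|f'_j.$$

The nonzero terms fall into three cases.

1. Neither index has level 0. These terms total at most $C|V|t^2$.
2. Exactly one index has level 0. The indices are then at distance at least $L/2$, and the total is at most $C|V|t(t^4+t')$.
3. Both have level 0, and hence lie in different halves. Since $\Delta_{VV}$ vanishes between low clouds in different halves, every term of $\Gamma_0\Delta_{VV}\Gamma_0$ contains a factor of $\Gamma_0$ spanning distance at least $L/2$. The total is at most $C|V|(t^4+t'^2)$.

This proves (10), since $|V|t'^2\le at^2J^{1+7\delta}$.

The true covariance vanishes on $U_1\times U_2$. On that block, (3) gives $W_{ij}\hat\Theta_{ij}\ge0$ and $|W_{ij}|\le2\lambda$. Hence

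$$-\langle W_{12},\Omega_{12}\rangle\le\langle W_{12},H_{12}\rangle\le2t^{1-2\varepsilon}.$$

Let $r_l<1$ be the singular values of $\Omega_{11}^{-1/2}\Omega_{12}\Omega_{22}^{-1/2}$. Block inversion shows that the left side equals $\sum_lr_l^2/(1-r_l^2)$. Also, Lemma 2 applied to $\bar\Theta$ gives

$$\|\Omega\|_2\le\|\hat\Theta\|_2\le C(1+t^2J^{1+4\delta})\le t^{-2\varepsilon}.$$

The Frobenius norm of $\Omega_{12}$ is therefore at most

$$\|\Omega\|_2\Big(\sum_lr_l^2\Big)^{1/2}\le2t^{1/2-3\varepsilon}\to0.$$

Only $o(a^2)$ of its entries can exceed $1/a$ in modulus. There are $(1+o(1))(pa3^{-T})^2$ sampled root pairs, so (9) completes the proof. ∎

## F. Proof of Theorem 1

**Model properties and part (a).** Each star block of $A$ has operator norm at most $2/\sqrt q$, and each connector block has norm at most $\kappa$. This gives the eigenvalue bounds.

True edges in a gadget lie within a cloud, a star or a switch connector, or between consecutive clouds of a chain. The degree is therefore at most $Ca$. By Lemma 3(ii), the weak edge attains $\theta_{\min}=\theta/(1-\theta^2)$. Since $\rho^2/a\ll\theta\ll\rho/a$, the same lemma proves (a).

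**The weak edge.** On a regular minipatch containing it, (3) shows that its fitted covariance is its sample covariance soft-thresholded at $\lambda$. Its fitted precision entry is zero if $\lambda\ge2\theta$, and has modulus at most $2\theta$ otherwise. If $\lambda=o(\theta)$, that modulus is $(1+o(1))\theta$.

**Irregular minipatches.** Fix a pair of nodes and condition on which minipatches contain it. Each of these is irregular with conditional probability at most $CM^{-5}$. By Markov's inequality and a union bound, the following hold with probability $1-o(1)$, uniformly in $K$:

- for every sampled pair, fewer than half of its minipatches are irregular;
- at most $K/M$ minipatches are irregular in total.

This does not require the sample covariances of different minipatches to be independent. We work on this event.

**Part (b).** Take $\lambda=\rho^{1.5}/a$, $\tau=\theta/2$ and

$$n=\lceil\omega_0^2q^4\lambda^{-2}\log M\rceil\le C\log^{20}M.$$

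By Lemmas 6 and 3(ii), every regular minipatch votes for exactly its induced subgraph. With $K=\lceil4p^{-2}\log M\rceil$, every pair is sampled with probability $1-o(1)$. If $p=1$, one minipatch suffices.

**Part (c).** Admissibility and $N\le M^{1-\varepsilon}$ imply $\lambda\ge M^{-(1-\varepsilon)/2}$. If $\lambda\ge2\theta$ or $\tau\ge2\theta$, no regular minipatch votes for the weak edge, so it is missed.

Otherwise, $\tau<1/a$ and Lemma 7 applies. Sum over all minipatches and all root pairs of its gadget. The total number of votes and the total number of times these pairs are sampled are both

$$(1+o(1))K(pa3^{-T})^2.$$

Some root pair therefore receives a majority. It is a non-edge, so $\hat{\mathcal E}\ne\mathcal E^*$.

**Part (d).** Take $n=\lfloor M^{1+\varepsilon}\rfloor$ and $\lambda=\omega_0\sqrt{\log M/n}$, with $\tau$ and $K$ as in (b). In each gadget, truncate $\Theta_F$ at distance $\lceil\log M/\sqrt{\log\log M}\rceil$. The result has $M^{o(1)}$ nonzero entries per row. By Lemma 3(i), it and its inverse are within $o(\lambda)$ of $\Theta_F$ and $\Sigma_F$ in sum norm. Lemma 2 gives

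$$\|\hat\Theta-\Theta_F\|_{\max}\le M^{o(1)}\lambda+M^{1+o(1)}\lambda^2=o(\theta).$$

Every regular minipatch again votes for exactly its induced subgraph, and the conclusion follows as in (b). ∎
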